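# Graph Clustering: when is a good block-model fit close to a block-model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model free guarantees for graph clustering compare a graph, in spectral norm, with a fitted Preference Frame Model (PFM). The fitted matrix satisfies the linear equations of the model, but it can have negative entries. We ask whether a fit with error $\varepsilon$ implies that a true PFM, with non-negative weights, is nearby. Equivalently, is an almost lumpable reversible Markov chain close to a lumpable one? In general it is not. For regular graphs with clusters of at most $m$ nodes it is, however many clusters there are. The worst-case distance is $\varepsilon$ for $m=2$ and $\Theta(1/\log^2(1/\varepsilon))$ for every fixed $m\ge3$. For dense graphs we prove a bound free of the number and sizes of the clusters, and show that no such bound is polynomial in $\varepsilon$. For dense graphs with boundedly many clusters, the sharp rate is $\varepsilon^{2/3}$.

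## 1 Introduction: from a fitted matrix to a model

Wan and Meilă [17] validate a clustering $\mathcal C$ of a graph $\mathcal G$ without assuming how $\mathcal G$ was generated. They fit a PFM compatible with $\mathcal C$ and measure its distance to $\mathcal G$. If this distance is small relative to an eigengap, all clusterings that fit equally well are close to $\mathcal C$.

Their estimator is built from orthogonal projections, which do not preserve non-negativity. The uniqueness theorem does not use non-negativity. The interpretation of the fit does, because a matrix with negative entries describes neither a random graph nor a random walk. This paper therefore asks: *if the fit is good, is the graph close to an actual member of the model class?*

We know that the graph is non-negative and nearly satisfies certain linear equations, and we want a nearby graph that satisfies them exactly. The difficulty comes from the spectral norm. With many clusters, large violations of the equations can cancel, and they then cannot be repaired cheaply one block at a time. We show that a global repair exists under simple conditions, and for small clusters we find the exact order of its cost.

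## 2 Background: graphs, clusterings and lumpable models

**Graphs and kernels.** Let $\mathcal G$ have symmetric weights $\hat A_{xy}\ge0$, with loops allowed, and degrees $\hat d_x>0$. Put $\mathrm{vol}=\sum_x\hat d_x$ and

$$\mu(x)=\hat d_x/\mathrm{vol},\qquad W(x,y)=\hat A_{xy}\,\mathrm{vol}/(\hat d_x\hat d_y).$$

A *kernel* $X$ acts on $L^2(\mu)$ by $Xf(x)=\sum_yX(x,y)f(y)\mu(y)$. Thus $W$ is the random walk on $\mathcal G$. It is unitarily equivalent to the Laplacian $\hat L_{xy}=\hat A_{xy}/(\hat d_x\hat d_y)^{1/2}$.

We write $\|\cdot\|$ for the spectral norm of a kernel or the $L^2$ norm of a function, and $\langle X,W\rangle=\mathbb E_{\mu\times\mu}[XW]$. The dual of the spectral norm is the nuclear norm

$$\|X\|_*=\min\{\|u\|\|v\|:\ X(x,y)=u(x)\cdot v(y)\},$$

where $u,v$ are vector valued.

**Clusterings and blocks.** Let $\mathcal C$ have $K$ clusters, let $\mu_k$ be $\mu$ conditioned on cluster $k$, and let $P$ average a function over each cluster. The *block* $X_{kl}$ is the restriction of $X$ to $k\times l$, with measure $\mu_k\times\mu_l$. The mean of $W_{kl}$ is denoted $\bar W_{kl}$.

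A block is *balanced* if its row means are all equal and its column means are all equal. It is *additive* if it has the form $\phi(x)+\psi(y)$ with $\phi,\psi$ of mean zero. These two spaces are orthogonal complements. Linear programming duality gives the transport value of a block:

$$\mathrm{OT}(X_{kl})=\max_{\gamma\text{ coupling }\mu_k,\mu_l}\mathbb E_\gamma X=\min\{\mathbb E\phi+\mathbb E\psi:\ \phi(x)+\psi(y)\ge X(x,y)\}.\tag{1}$$

We call $\phi,\psi$ *potentials*.

**True and signed PFMs.** A graph is a PFM compatible with $\mathcal C$ if its random walk is lumpable: the probability of stepping into a cluster depends only on the current cluster [9, 16]. Equivalently, its kernel commutes with $P$, or all its blocks are balanced.

As in [17], models have the observed degrees. A *signed PFM* is a symmetric kernel $W'$ with $W'\mathbf 1=\mathbf 1$ and $W'P=PW'$. It is a *true PFM* if also $W'\ge0$. Let $\varepsilon_\pm$ and $\varepsilon_+$ be the spectral distances from $W$ to the signed and the true PFMs. Then

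$$\varepsilon_\pm=\|(I-P)WP\|\le\varepsilon_+\le1 .$$

Indeed, subtracting a signed PFM leaves $(I-P)WP$ unchanged, and $W_\pm=PWP+(I-P)W(I-P)$ attains this distance. The last inequality holds because the constant kernel $1$ is a true PFM.

## 3 Main theorem: blueprint and results for small and large clusters

**Assumption 1 (Goodness of fit)** $\varepsilon_\pm\le\varepsilon$, where $0<\varepsilon\le1/2$.

Each upper bound below has the following form: *under Assumption 1 and a condition that can be checked on the data, $\varepsilon_+$ is at most a function of $\varepsilon$ that tends to zero.* Section 6 shows that some condition is needed. Omitted proofs are in the Supplement.

The bounds that are free of $K$ start from duality.

**Proposition 1** *With $\pi$ ranging over the couplings of the cluster masses $(\mu(k))_k$ with themselves,*

$$\varepsilon_+=\max_{\|X\|_*\le1}\Big\{\langle X,W\rangle-\max_\pi\sum_{k,l}\pi_{kl}\,\mathrm{OT}(X_{kl})\Big\}.\tag{2}$$

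*Moreover, if all blocks of $S$ are additive, then $\langle S,W\rangle\le\varepsilon_\pm\|S\|_*$.*

The task is thus to solve $K^2$ transport problems approximately, with potentials that together form a kernel of small nuclear norm.

### 3.1 Main result for small clusters

**Assumption 2 (Small clusters)** Every cluster has at most $m$ nodes, and nodes in the same cluster have the same degree.

**Theorem 2 (Main Result)**

1. *Under Assumption 2 with $m\le2$, we have $\varepsilon_+=\varepsilon_\pm$.*
2. *Under Assumptions 1 and 2, there is $C_m$ depending only on $m$ such that*
$$\varepsilon_+\le C_m/\log^2(1/\varepsilon).$$
3. *There is an absolute $c>0$ such that, for every $\varepsilon\in(0,1/2]$, some regular weighted graph with clusters of three nodes has*
$$\varepsilon_\pm\le\varepsilon\quad\text{and}\quad\varepsilon_+\ge c/\log^2(1/\varepsilon).$$

For part 1, $J=2P-I$ is the permutation that swaps the nodes of each pair, so $W_\pm=(W+JWJ)/2\ge0$.

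We now outline part 2. Optimal potentials are not smooth functions of the cost. On the cone $\{\mathrm{OT}\le0\}$, however, feasible potentials can be chosen smoothly enough to admit second order polynomial approximation. The *weight* of a polynomial is the sum of the absolute values of its coefficients.

**Proposition 3** *Fix a block shape with at most $m$ rows and columns and uniform marginals. For every integer $D\ge1$ there is a polynomial map $p$ from blocks to additive blocks, with entries of weight at most $e^{C_mD}$, such that, entrywise,*

$$p(T)\ge T-C_m/D^2\qquad\text{whenever }|T|\le1\text{ and }\mathrm{OT}(T)\le0 .$$

A monomial in inner products is an inner product of tensors. Hence the weight of $p$ controls the nuclear norm, whatever the number of blocks.

**Proposition 4** *Under Assumptions 1 and 2, $\varepsilon_+\le C_m/D^2+e^{C_mD}\varepsilon$ for every integer $D\ge1$.*

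Part 2 follows by taking $D=\lfloor\log(1/\varepsilon)/(2C_m)\rfloor$ and enlarging the constant. If this $D$ is zero, use $\varepsilon_+\le1$.

Part 3 uses the failure of Birkhoff's theorem for matrix valued entries. For $i,j\in\mathbb Z_3$, let $\sigma=j-i$ and $\tau=j+i$, represented in $\{-1,0,1\}$. Set

$$G_{ij}=\begin{pmatrix}\sigma&\tau\\ \tau&-\sigma\end{pmatrix},\qquad Q_{ij}=3I-2G_{ij},\qquad N_{ij}=\sigma^2\tau^2(I+G_{ij}).$$

Along any permutation $\varpi$ of $\mathbb Z_3$, one of $\sigma,\tau$ is constant and the other takes all three values. Therefore

$$\sum_iN_{i\varpi(i)}\succeq0.\tag{3}$$

On the other hand, the $Q_{ij}$ are positive definite, each of their rows and columns sums to $9I$, and $\sum_{ij}\operatorname{trace}Q_{ij}N_{ij}=-8$. We read the $Q_{ij}$ as second moments, and balance the higher moments too.

**Proposition 5** *For every integer $D\ge1$ there are probability measures $\lambda_{ij}$ on $\mathbb Z^2\cap[-40D,40D]^2$ such that*

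1. *the $3\times3$ array $\int q\,d\lambda_{ij}$ is balanced for every polynomial $q$ of degree at most $2D$;*
2. *$\sum_{ij}\int\rho^TN_{ij}\rho\;d\lambda_{ij}(\rho)\le-1/2$.*

Section 6 turns these measures into the graph of part 3.

### 3.2 Main theorems for clusters of any size

Degrees and cluster sizes are now arbitrary.

**Assumption 3 (Spread blocks)** $W(x,y)\le\kappa\bar W_{kl}$ for all $k,l$ and all $x\in k$, $y\in l$.

For an unweighted regular graph, this says that each block is empty or has density at least $1/\kappa$.

**Theorem 6** *Under Assumptions 1 and 3, $\varepsilon_+\le C\kappa/\log^{1/5}(1/\varepsilon)$, with $C$ absolute.*

**Assumption 4 (Dense graph)** $W\le\Gamma$ entrywise.

**Theorem 7 (Main Result, dense graphs)** *Under Assumptions 1 and 4, $\varepsilon_+\le C\sqrt\Gamma/\log^{1/10}(1/\varepsilon)$. For every $\varepsilon\in(0,1/2]$, some graph and clustering satisfy these assumptions with $\Gamma=2$ and have $\varepsilon_+\ge c/\log^6(1/\varepsilon)$. The constants $c,C>0$ are absolute.*

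When $K$ is small, the blocks can be repaired separately. The following procedure adds a margin $\theta$ to the rounding of [1].

> **Block Repair Algorithm**
>
> **Input** A block $0\le w\le\Gamma$ with mean $\bar w$, row means $\bar w+f$ and column means $\bar w+g$.
>
> 1. Set $e^2=\|f\|^2+\|g\|^2$ and $\theta=(\Gamma e^2)^{1/3}$. If $e=0$, return $w$.
> 2. Set $w_1=w\cdot\min\{1,\frac{\bar w+\theta}{\bar w+f(x)}\}\cdot\min\{1,\frac{\bar w+\theta}{\bar w+g(y)}\}$.
> 3. Let $q,q'\ge0$ be the amounts by which the row and column means of $w_1$ fall short of $\bar w+\theta$. Set $w_2=w_1+q(x)q'(y)/\mathbb Eq$.
>
> **Output** $w'=\bar w\,w_2/(\bar w+\theta)$.

**Theorem 8** *Under Assumptions 1 and 4, $\varepsilon_+\le10(\Gamma K\varepsilon^2)^{1/3}$. For every $\Gamma\ge4$ and $\varepsilon\in(0,1/2]$, some graph with $K=2$ satisfies these assumptions and has $\varepsilon_+\ge\frac16\min\{1,(\Gamma\varepsilon^2)^{1/3}\}$.*

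## 4 The results in perspective

### 4.1 The fitted PFM

Let $\hat Y,\hat\Lambda$ hold the $K$ leading eigenvectors and eigenvalues of $\hat L$, ordered by magnitude. In Laplacian coordinates, the estimator of [17] is

$$L=Y\hat\Lambda Y^T+(I-P)\hat L(I-P),$$

where $Y$ is an orthonormal basis of the range of $P$ such that $Y^T\hat Y$ is symmetric positive semidefinite.

**Proposition 9** *We have $\varepsilon_\pm\le\|\hat L-L\|$. If the largest principal angle between $Y$ and $\hat Y$ is $\vartheta<\pi/2$, then $\|\hat L-L\|\le(1+\tan\vartheta)\varepsilon_\pm$.*

So all our upper bounds hold under the goodness of fit assumption of [17].

The rate in Theorem 2 is also sharp for that measure of fit, even with a constant eigengap. To see this, replace the graph of part 3 by $\frac34P+\frac14W$. The signed PFM $\frac34P+\frac14W_\pm$ has spectrum in $[1/2,1]$ on the range of $P$, and in $[-1/4,1/4]$ on the complement. For small $\varepsilon$, the Davis–Kahan theorem gives $\vartheta=O(\varepsilon)$, hence $\|\hat L-L\|=O(\varepsilon)$. The lower bound (5) below only loses a factor $4$.

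### 4.2 Computation and equitable partitions

Finding the nearest true PFM is a semidefinite program, so the models whose existence we prove can be approximated in polynomial time. Their weights can be rescaled to edge probabilities without changing the Laplacian.

For regular graphs, lumpable partitions are the equitable partitions. Theorem 2 therefore gives the exact stability rate for equitable partitions with bounded cells, in the class of weighted regular graphs.

## 5 Related work

We know of no earlier bound on $\varepsilon_+$ that is independent of $K$ and tends to zero with $\varepsilon_\pm$. The closest work is [17], which constructs the signed model. Sinop [14] shows, with no dependence on $K$, that clusterings with close indicator subspaces are close. That result concerns uniqueness and does not produce a model.

Nearly lumpable chains have been studied with entrywise or $\ell_1$ errors [2, 6, 18], and approximately equitable partitions are used for community detection in [12]. Hoffman's bound [7] gives linear stability with a constant that depends on the linear system. The rounding of [1] gives linear stability in $\ell_1$, but passing from spectral to entrywise imbalance costs a factor $\sqrt K$. For almost commuting Hermitian matrices, with no sign constraint, the dimension free rate is a square root [8]. Theorem 2 shows that non-negativity leads to a different kind of rate.

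Several of our tools are borrowed.

- The array $Q_{ij}/9$ is a quantum magic square that is not semiclassical. Such squares were studied in [4], and our witness is modeled on the CHSH inequality [3].
- The passage from moment conditions to a matrix of small norm is the pattern matrix idea [13].
- The proof of Theorem 6 uses hyperplane sketches [10] and the link between short messages and factorization norms [11].
- Proposition 3 combines Fourier–Motzkin elimination, Riesz interpolation and Jackson kernels [5]. That polynomials approximate better near the boundary of a polytope is well known [15].

## 6 Extremal examples

**Four nodes.** Let $0<t\le1/2$ and $0<a\le1/4$. Cluster $k\in\{1,2\}$ has a node $u_k$ of mass $a$ and a node $v_k$ of mass $1/2-a$. The only edge between the clusters has $W(u_1,u_2)=t/a$. Within a cluster,

$$W(x,y)=\frac{q(x)q(y)}{1/2-ta}\le4,\qquad q(u_k)=1-t,\quad q(v_k)=1.$$

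Let $f=\pm1$ indicate the cluster. Then $Wf=f-2t(1_{u_1}-1_{u_2})$, so $\varepsilon_\pm^2\le8t^2a$.

In a true PFM at distance $\delta$, every node changes cluster with the same probability $p$. Testing the difference of the kernels on $(f,f)$ gives $\delta\ge2p-4ta$. Testing it on $(1_{u_1},1_{u_2})$ gives $\delta\ge t-p$. Hence $\varepsilon_+\ge t/3$. The choice $t=\frac12\min\{1,(\Gamma\varepsilon^2)^{1/3}\}$ and $a=t/\Gamma$ proves the lower bound in Theorem 8.

Now take $t=1/4$ and $a\to0$. The eigenvalues tend to $1,1,\pm1/4$ and $\vartheta\to0$, so $\|\hat L-L\|\to0$ by Proposition 9. The clustering passes the test of [17], yet every true PFM is at distance at least $1/12$. In particular, the statement in [17, Proposition 2] that the estimator is a PFM must be read in the signed sense.

**Triples.** Let $D=\lceil\log_2(1/\varepsilon)\rceil$ and take $\lambda_{ij}$ from Proposition 5. To each $\rho$ in their support, attach a law on strings $z=(z',z'')\in\{\pm1\}^n\times\{\pm1\}^n$, in one of two ways.

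- **(a)** The bits are independent, with mean $\rho_1/(40D)$ in $z'$ and $\rho_2/(40D)$ in $z''$.
- **(b)** Here $n=(80D)^2$, and $z',z''$ are independent and uniform subject to having sums $2\rho_1,2\rho_2$.

In both cases $\mathbb E\prod_{h\in J}z_h$ is a polynomial in $\rho$ of degree at most $|J|$. In case (b) it is a product of two normalized Krawtchouk polynomials. Let $f_{ij}$ be the density of $z$, relative to the uniform law, when $\rho\sim\lambda_{ij}$. The $3\times3$ array $\hat f(J)$ of Fourier coefficients has entries in $[-1,1]$, and it is balanced for $|J|\le2D$.

On $\mathbb Z_4$, let $H(a,b)=1$ if $a-b\in\{0,1\}$, and $-1$ otherwise. This kernel has zero row and column means, and norm $2^{-1/2}$. For $k,l\in\mathbb Z_4^{2n}$ put $z_h(k,l)=H(k_h,l_h)$, and define

$$B\big((k,i),(l,j)\big)=f_{ij}(z(k,l)),\qquad\text{so that}\qquad B=\sum_JH^J\otimes\hat f(J).$$

Here $H^J$ has the factor $H$ at positions in $J$, and the constant kernel elsewhere. The kernel $B$ is non-negative, with row and column means $1$.

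The graph has two sides, each a copy of $\mathbb Z_4^{2n}\times\mathbb Z_3$, and uniform $\mu$. The clusters are the triples $\{k\}\times\mathbb Z_3$. With probability $t$ the walk changes side according to $B$ or $B^T$. Otherwise it moves to a uniform node on its own side.

Distinct $H^J$ have orthogonal row spaces and orthogonal column spaces, and the terms with $|J|\le2D$ commute with $P$. Hence

$$\varepsilon_\pm\le\max_{|J|>2D}2^{-|J|/2}\le\varepsilon.\tag{4}$$

Let $\bar z\in\mathbb R^2$ hold the averages of $z'(k,l)$ and $z''(k,l)$, and define the test kernel

$$X\big((k,i),(l,j)\big)=-\bar z^TN_{ij}\bar z.$$

Each coordinate of $\bar z$ is the inner product of a vector of norm $2$ depending on $k$ and a unit vector depending on $l$. So $\|X\|_*\le C$, for an absolute $C$.

Let $B'$ be the part of a true PFM that joins the two sides, normalized like $tB$. By Birkhoff's theorem, each block of $B'$ is a non-negative combination of permutation matrices. By (3), $\langle X,B'\rangle\le0$. Therefore

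$$\varepsilon_+\ge t\,\langle X,B\rangle/C.\tag{5}$$

In case (a), $\mathbb E[\bar z\bar z^T\mid\rho]=\rho\rho^T/(40D)^2+O(1/n)$. When $n$ is a large multiple of $D^2$, Proposition 5 gives $\langle X,B\rangle\ge c/D^2$. Taking $t=1$ proves part 3 of Theorem 2.

In case (b), $\bar z=2\rho/n$, so $\langle X,B\rangle\ge c/n^2$. Each prescribed sum is even and at most $\sqrt n$ in magnitude, so it has probability at least $c/\sqrt n$ under the uniform law. Thus $\max B\le Cn$. Taking $t=1/\max B$ gives $W\le2$ and $\varepsilon_+\ge c/n^3$. This is the lower bound in Theorem 7.

## 7 Discussion

A small spectral residual can support two conclusions: that the clustering is essentially unique, and that the graph is close to a block-model. The second can fail while the first holds. For small clusters and for dense graphs the second conclusion is valid uniformly in $K$, but only at a logarithmic rate.

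The rate is sharp in Theorem 2, and in Theorem 8 for fixed $K$. We have not determined the powers of the logarithm in Theorems 6 and 7, the growth of $C_m$, or the best dependence on $K$ in Theorem 8. Throughout, the degrees and the clustering are held fixed, and the extremal examples are weighted graphs.

## References

[1] J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NIPS*, 2017.

[2] P. Buchholz. Exact and ordinary lumpability in finite Markov chains. *J. Appl. Probab.*, 1994.

[3] J. Clauser, M. Horne, A. Shimony, R. Holt. Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett.*, 1969.

[4] G. De las Cuevas, T. Drescher, T. Netzer. Quantum magic squares: dilations and their limitations. *J. Math. Phys.*, 2020.

[5] R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.

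[6] G. Franceschinis, R. Muntz. Bounds for quasi-lumpable Markov chains. *Performance Evaluation*, 1994.

[7] A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

[8] I. Kachkovskiy, Y. Safarov. Distance to normal elements in C*-algebras of real rank zero. *J. Amer. Math. Soc.*, 2016.

[9] J. Kemeny, J. L. Snell. *Finite Markov Chains*. Van Nostrand, 1960.

[10] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.

[11] N. Linial, A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 2009.

[12] M. Schaub, L. Peel. Hierarchical community structure in networks. arXiv:2009.07196.

[13] A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.

[14] A. K. Sinop. How to round subspaces: a new spectral clustering algorithm. arXiv:1503.00827.

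[15] V. Totik. Polynomial approximation on polytopes. *Mem. Amer. Math. Soc.*, 2014.

[16] Y. Wan, M. Meilă. A class of network models recoverable by spectral clustering. *NIPS*, 2015.

[17] Y. Wan, M. Meilă. Graph clustering: block-models and model free results. *NIPS*, 2016. Numbering follows the submitted version.

[18] From aggregation to approximate algebraic reductions of finite Markov chains. arXiv:2612.48136.

## 8 Supplementary Material

**Proof of Proposition 1** Let $\mathcal K$ be the set of non-negative kernels, not necessarily symmetric, with balanced blocks and all row and column means equal to $1$. Symmetrizing a member of $\mathcal K$ gives a true PFM that is no farther from $W$. Since $\mathcal K$ is compact and convex, the minimax theorem gives

$$\varepsilon_+=\max_{\|X\|_*\le1}\ \min_{W'\in\mathcal K}\langle X,W-W'\rangle.$$

A member of $\mathcal K$ amounts to a coupling $\pi$ of the cluster masses, together with a coupling of $\mu_k,\mu_l$ for each block. This gives (2).

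If $S$ has additive blocks, it is orthogonal to $W_\pm$. So $\langle S,W\rangle=\langle S,W-W_\pm\rangle\le\varepsilon_\pm\|S\|_*$. □

**Tame functions** Call a $C^2$ function $z:(0,\infty)^N\to(0,\infty)$ *tame* if, for some constant $C$ and all $a,b,\ell$,

$$|\partial_az(\ell)|\le C\min\{1,z/\ell_a\},\qquad|\partial_a\partial_bz(\ell)|\le C/\sqrt{\ell_a\ell_b}.$$

The first bound implies $|\partial_az|\le C\sqrt{z/\ell_a}$.

If $f,z_1,\dots,z_r$ are tame, so is $f(z_1,\dots,z_r)$. For first derivatives, use $\min\{1,f/z_i\}\min\{1,z_i/\ell_a\}\le\min\{1,f/\ell_a\}$. For second derivatives, each term $f_{ij}\,\partial_az_i\,\partial_bz_j$ and each term $f_i\,\partial_a\partial_bz_i$ is $O(1/\sqrt{\ell_a\ell_b})$.

Non-zero linear forms with non-negative coefficients are tame. So is $f=z_1z_2/\Sigma$, where $\Sigma=z_1+z_2+z_3+z_4$. Indeed $|f_1|\le z_2/\Sigma=f/z_1$ and $|f_3|=f/\Sigma$, the other first derivatives are symmetric to these, and all second derivatives are $O(1/\Sigma)$.

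**Proposition 10** *Let $F_1,\dots,F_J$ be linear forms in $(T,s)$, with $s\in\mathbb R^d$. Suppose that $F_j(0,s)\ge0$ for all $j$ only when $s=0$. Then there are convex combinations $\ell_1,\dots,\ell_N$ of the $F_j$ that do not involve $s$, and tame functions $z_1,\dots,z_J$, with the following property. Whenever all $\ell_a(T)>0$, some $s$ satisfies $F_j(T,s)=z_j(\ell(T))$ for all $j$.*

**Proof** We use induction on $d$. For $d=0$, take $\ell=F$ and $z_j(\ell)=\ell_j$.

For $d\ge1$, rescale the forms that involve $s_d$ so that they read $s_d-L_i$ or $U_j-s_d$. Both kinds occur, by the hypothesis. Replace them by all the differences $g_{ij}=U_j-L_i$. The new system again satisfies the hypothesis, since any solution of its inequalities extends to a solution of the old ones.

By induction, we can choose $s_1,\dots,s_{d-1}$ so that all the new forms, including the $g_{ij}$, equal tame functions of $\ell(T)$. After positive rescaling, the $\ell_a$ are convex combinations of the original forms. It remains to choose $s_d$ so that every $s_d-L_i$ and $U_j-s_d$ is a tame function of the $g_{ij}$.

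With two bounds of each kind, take

$$s_d=\frac{U_1U_2-L_1L_2}{U_1+U_2-L_1-L_2}.$$

Writing $\Sigma=g_{11}+g_{12}+g_{21}+g_{22}$, we get

$$s_d-L_i=2g_{i1}g_{i2}/\Sigma,\qquad U_j-s_d=2g_{1j}g_{2j}/\Sigma,$$

which are tame. A single bound of either kind is handled by repeating it.

With two lower bounds and $q>2$ upper bounds, first find $s'$ for $(L_1,L_2;U_1,\dots,U_{q-1})$. Then apply the formula to $(L_1,L_2;s',U_q)$. For $j<q$, the slack $U_j-s_d=(U_j-s')+(s'-s_d)$ is a sum of tame functions. The same induction on the number of lower bounds finishes the proof. □

**Proof of Proposition 3** Constants here depend only on $m$. Apply Proposition 10 to the forms $S(x,y)-T(x,y)$, where $s$ gives the coordinates of an additive block $S$. The hypothesis holds because an additive block has mean zero.

Each resulting form is $\ell_a(T)=-\mathbb E_{\gamma_a}T$, where $\gamma_a$ is a probability measure that annihilates additive blocks. Such a measure is a coupling. Hence $|T|\le1$ and $\mathrm{OT}(T)\le0$ imply $\ell_a(T)\in[0,1]$.

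Put $\delta=D^{-2}$. Since $\ell_a(T-\delta)=\ell_a(T)+\delta>0$, the block

$$S(T)=T-\delta+z(\ell(T)+\delta)$$

is additive and is at least $T-\delta$. Here $z$ is an array of tame functions.

For one entry of $z$, define

$$g(\theta)=z\big(\delta+\sin^2(\theta_1/2),\dots,\delta+\sin^2(\theta_N/2)\big).$$

The derivative of $\delta+\sin^2(\theta/2)$ is at most its square root in magnitude. By tameness, $g$ and its second derivatives are bounded uniformly in $\delta$.

The Jackson kernel [5] is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $D$ and has second moment $O(D^{-2})$. Convolve $g$ with it in each variable. By Taylor's formula, this changes $g$ by $O(D^{-2})$.

The result is even in each variable. So it equals $\sum_{\nu\in\{0,\dots,D\}^N}c_\nu\prod_a\cos\nu_a\theta_a$, with $c_\nu=O(1)$. Substitute $\cos\theta_a=1-2\ell_a(T)$. The Chebyshev polynomial of degree $\nu$ has weight at most $3^\nu$, so we obtain a polynomial in $T$ of weight $e^{O(D)}$.

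Thus $S(T)$ is within $O(D^{-2})$ of a polynomial map of weight $e^{O(D)}$. Projecting this map orthogonally onto the additive blocks gives $p$. □

**Proof of Proposition 4** Constants again depend only on $m$. Let $X=u(x)\cdot v(y)$ attain (2), with $\|u\|,\|v\|\le1$. Duality for the maximum over $\pi$ gives numbers $\alpha_k,\beta_l$ such that

$$\alpha_k+\beta_l\ge\mathrm{OT}(X_{kl}),\qquad\varepsilon_+=\langle X',W\rangle,\quad\text{where }X'_{kl}=X_{kl}-\alpha_k-\beta_l.$$

Let $a_k$ be the least power of $2$ that is at least $\max\{1,\max_{x\in k}|u(x)|\}$. Define $b_l$ from $v$ in the same way. By Assumption 2, both $\sum\mu(k)a_k^2$ and $\sum\mu(l)b_l^2$ are at most $4(m+1)$. Also $|X_{kl}|\le a_kb_l$, and so $\alpha_k+\beta_l\ge-a_kb_l$.

Put $\delta=D^{-2}$. We construct $S$ with additive blocks such that

$$X'_{kl}\le S_{kl}+O(\delta)(a_k^2+b_l^2),\qquad\|S\|_*\le e^{O(D)}.\tag{6}$$

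Since $W\ge0$ has row and column means $1$, (6) and Proposition 1 give the claim.

*Construction.* If $a_k/b_l\notin[\delta,1/\delta]$, then $X'_{kl}\le2a_kb_l\le2\delta(a_k^2+b_l^2)$, and we set $S_{kl}=0$. Otherwise put

$$T=\frac{X_{kl}}{a_kb_l},\qquad i=\Big\lceil\frac{\alpha_k}{\delta a_kb_l}\Big\rceil,\qquad j=\Big\lceil\frac{\beta_l}{\delta a_kb_l}\Big\rceil,\qquad c=\delta(i+j).$$

Then $c\ge-1$, $\mathrm{OT}(T-c)\le0$ and $X'_{kl}\le a_kb_l(T-c+2\delta)$. If $c>1$, set $S_{kl}=0$. If $c\le1$, call the block *active* and set

$$S_{kl}=2a_kb_l\,p\big((T-c)/2\big).$$

Proposition 3 gives the first half of (6).

*Nuclear norm.* Group the active blocks by the value of $(a_k,b_l,i,j,|k|,|l|)$. Each group is a rectangle $\mathcal I\times\mathcal J$ of pairs of clusters. Given $k$, there are $O(1+\log D)$ choices of $b_l$. Each determines $i$ and leaves $O(D^2)$ choices of $j$. So every cluster lies in $O(D^3)$ of the sets $\mathcal I$, and likewise in $O(D^3)$ of the sets $\mathcal J$.

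Number the nodes within each cluster. Fix a rectangle and a position in the block. At that position, $S/(a_kb_l)$ is a fixed polynomial of weight $e^{O(D)}$ in the entries of $T$. Each entry of $T$ is the inner product of a vector depending on $k$ and a vector depending on $l$, both of norm at most $1$. Taking tensor products shows that the same holds for each monomial. So the restriction of $S$ to the rectangle has nuclear norm at most

$$e^{O(D)}\Big(\sum_{k\in\mathcal I}\mu(k)a_k^2\Big)^{1/2}\Big(\sum_{l\in\mathcal J}\mu(l)b_l^2\Big)^{1/2}.$$

Summing over rectangles with the Cauchy–Schwarz inequality proves (6). □

**Proof of Proposition 5** Each $Q_{ij}$ is a sum of six matrices $\rho\rho^T$ with $\rho\in\{-2,\dots,2\}^2$, allowing $\rho=0$. Indeed, if $\tau\ne0$, subtract $\rho\rho^T$ for $\rho=(1,-2\tau)$ when $\sigma=1$, for $\rho=(2,-\tau)$ when $\sigma=-1$, and twice for $\rho=(1,-\tau)$ when $\sigma=0$. In all cases what remains is diagonal with non-negative integer entries, and $\operatorname{trace}Q_{ij}=6$ bounds the number of terms.

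Let $\nu_{ij}$ be the law of a uniformly chosen one of these six vectors, with a random sign. It is symmetric and has second moment matrix $Q_{ij}/6$. Put $\bar\nu=\sum_{ij}\nu_{ij}$.

We remove the higher moments by Richardson extrapolation. Let $r_0=1$, let $r_h=20h$ for $1\le h\le D$, and put $c_h=\prod_{g\ne h}r_g^2/(r_g^2-r_h^2)$. Lagrange interpolation at $0$ gives

$$\sum_hc_h=1,\qquad\sum_hc_hr_h^{2e}=0\quad(1\le e\le D).$$

We have $c_0>0$, and for $h\ge1$,

$$|c_h|=\frac1{400h^2-1}\cdot\frac{2(D!)^2}{(D-h)!\,(D+h)!}\le\frac2{399h^2}.$$

Hence $\sum_{h\ge1}|c_h|<0.01$. Write $\nu^{(r)}$ for the dilation of $\nu$ by $r$, and $c^-=\max\{-c,0\}$. Define

$$\tilde\lambda_{ij}=\sum_hr_h^{-2}\big(c_h\,\nu_{ij}^{(r_h)}+c_h^-\,\bar\nu^{(r_h)}\big).$$

These measures are non-negative and have a common mass in $(0,1.1]$. Normalize them to obtain $\lambda_{ij}$.

For a monomial $q$ of degree $e$, the integral $\int q\,d\tilde\lambda_{ij}$ equals $(\sum_hc_hr_h^{e-2})\int q\,d\nu_{ij}$ plus a term independent of $(i,j)$. The first term is constant for $e=0$ and zero for odd $e$. For $e=2$ it is an entry of $Q_{ij}/6$, hence balanced. For even $e$ with $4\le e\le2D$ it is zero. This proves part 1.

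For part 2, note that $\sum N_{ij}=4I$ and $\int|\rho|^2d\bar\nu=9$. Therefore

$$\sum_{ij}\int\rho^TN_{ij}\rho\,d\tilde\lambda_{ij}=-\frac86+36\sum_hc_h^-\le-0.97.$$

Dividing by the mass gives the claim. □

**Proof of Theorem 6** Let $X=u(x)\cdot v(y)$ with $\|u\|,\|v\|\le1$. Fix an integer $s\ge2$ and put $\eta=\sqrt{\log s/s}$. For the coupling $\pi_{kl}=\mu(k)\mu(l)\bar W_{kl}$, we show that

$$\langle X,W\rangle\le\sum_{k,l}\pi_{kl}\mathrm{OT}(X_{kl})+C\kappa\eta+7\cdot16^{s^2}\varepsilon.\tag{7}$$

The theorem then follows from (2) with $s=\lfloor(\log(1/\varepsilon)/6)^{1/2}\rfloor$. If this $s$ is less than $2$, use $\varepsilon_+\le1$.

*Sampling.* Draw a cluster $k$ with probability $\mu(k)$, and then $x_1,\dots,x_s$ independently from $\mu_k$. Independently, draw $l$ and $y_1,\dots,y_s$ in the same way.

Write $u(x_i)=a\,p_i\,\hat u(x_i)$, where $\hat u$ is a unit vector, $a$ is the quadratic mean of the $|u(x_i)|$, and the $p_i\ge0$ have quadratic mean $1$. Similarly write $v(y_j)=b\,q_j\,\hat v(y_j)$. Then $X(x_i,y_j)=ab\,T_{ij}$, where $T_{ij}=p_iq_j\,\hat u(x_i)\cdot\hat v(y_j)$. With $a_k^2=\mathbb E[a^2\mid k]$ and $b_l^2=\mathbb E[b^2\mid l]$,

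$$\mathbb E[ab\,\bar W_{kl}]\le\sum\pi_{kl}a_kb_l\le1.\tag{8}$$

*Sketching.* Draw $s$ independent standard Gaussian vectors. The *signature* $\alpha$ of $(x_i)$ lists the signs of their inner products with each $\hat u(x_i)$, and each $p_i$ rounded down to a multiple $p_i'$ of $s^{-1/2}$. It takes at most $2^{s^2}(s+1)^s\le4^{s^2}$ values. Define the signature $\beta$ of $(y_j)$ likewise.

Let $h_{ij}$ be the fraction of signs on which $x_i$ and $y_j$ disagree, and put $\hat T_{ij}=p_i'q_j'\cos(\pi h_{ij})$. Given the samples, the mean of $\pi h_{ij}$ is the angle between $\hat u(x_i)$ and $\hat v(y_j)$. Hoeffding's inequality therefore gives a random $\zeta$, with $\mathbb E[\zeta\mid\text{samples}]\le C\eta$, such that

$$|T_{ij}-\hat T_{ij}|\le\zeta p_iq_j+(p_i+q_j)/\sqrt s\quad\text{for all }i,j.\tag{9}$$

Choose optimal potentials $\phi,\psi$ for $\hat T$ with uniform marginals, as functions of $(\alpha,\beta)$, normalized by $\operatorname{avg}\psi=0$. Then $\operatorname{avg}\phi=\mathrm{OT}(\hat T)\le1$. Averaging the constraints gives $\phi_i\ge-p'_i$ and $\psi_j\ge-q'_j-1$. So $\operatorname{avg}|\phi|\le3$ and $\operatorname{avg}|\psi|\le4$. By (8), (9) and Assumption 3,

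$$\langle X,W\rangle\le\mathbb E\big[ab\operatorname{avg}_{ij}W(x_i,y_j)(\phi_i+\psi_j)\big]+C\kappa\eta.$$

*Replacing $W$ by its block means.* Let $W(x,l)$ be the mean of $W(x,\cdot)$ over cluster $l$. Given $(x_i)$ and $l$, Hoeffding's inequality bounds the $L^2$ norm of

$$\max_i\big|\operatorname{avg}_jW(x_i,y_j)-W(x_i,l)\big|$$

by $C\kappa\eta\bar W_{kl}$. By Cauchy–Schwarz and (8), replacing $W(x_i,y_j)$ by $W(x_i,l)$ in the $\phi$ term costs at most $C\kappa\eta$.

Next fix the Gaussian vectors, the index $i$, and values $\alpha,\beta$ of the signatures. The two samples are independent, so

$$\mathbb E\big[a1_\alpha\,b1_\beta\,(W(x_i,l)-\bar W_{kl})\big]=\langle f,(I-P)WPf'\rangle_{L^2(\mu)},$$

where $f(x)=\mathbb E[a1_\alpha\mid x_i=x]$ and $f'(y)=\mathbb E[b1_\beta\mid y_1=y]$. Both have norm at most $1$, so this quantity is at most $\varepsilon$ in magnitude. Summing over signatures, replacing $W(x_i,l)$ by $\bar W_{kl}$ costs at most $3\cdot16^{s^2}\varepsilon$. The $\psi$ term is treated symmetrically, with $4$ in place of $3$.

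*Conclusion.* What remains is $\mathbb E[ab\,\bar W_{kl}\mathrm{OT}(\hat T)]$. By (9), $\mathrm{OT}(\hat T)\le\mathrm{OT}(T)+\zeta+2/\sqrt s$. Optimal potentials for $X_{kl}$ stay feasible on the sample, so $\mathbb E[ab\,\mathrm{OT}(T)\mid k,l]\le\mathrm{OT}(X_{kl})$. Together with (8), this proves (7). □

**Proof of Theorem 7** For $0<t\le1$, the kernel $(1-t)W+t$ is within $t$ of $W$. It satisfies Assumption 1, and Assumption 3 with $\kappa=\Gamma/t$. Theorem 6 gives

$$\varepsilon_+\le t+C\Gamma\big/\big(t\log^{1/5}(1/\varepsilon)\big).$$

Take $t=\sqrt\Gamma/\log^{1/10}(1/\varepsilon)$. If this exceeds $1$, use $\varepsilon_+\le1$. The lower bound is in Section 6. □

**Proof of Theorem 8** Run the Block Repair Algorithm on each block. Its output is non-negative, is balanced and has mean $\bar w$, so the resulting kernel lies in $\mathcal K$.

Since $e\le\Gamma$, we have $e\le\theta$. The removed part $R=w-w_1$ satisfies $0\le R\le\Gamma$ and

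$$\mathbb ER\le\mathbb E(f-\theta)_++\mathbb E(g-\theta)_+\le e^2/(4\theta).$$

So $(\mathbb ER^2)^{1/2}\le\theta/2$. It follows that $\|q\|,\|q'\|\le5\theta/2$, while $\mathbb Eq=\mathbb Eq'\ge\theta$. The term added in step 3 therefore has norm at most $25\theta/4$.

The block $w_2$ is non-negative with all row and column means $\bar w+\theta$, so its norm is $\bar w+\theta$. The final rescaling thus costs $\theta$. In total, $\|w-w'\|\le31\theta/4$.

The operator $(I-P)WP$ has rank at most $K$, so $\sum\mu(k)\mu(l)e_{kl}^2\le2K\varepsilon^2$. By the Cauchy–Schwarz and Jensen inequalities,

$$\varepsilon_+\le\frac{31}4\Big(\sum\mu(k)\mu(l)\theta_{kl}^2\Big)^{1/2}\le\frac{31}4(2\Gamma K\varepsilon^2)^{1/3}\le10(\Gamma K\varepsilon^2)^{1/3}.$$

The lower bound is in Section 6. □

**Proof of Proposition 9** The first inequality holds because $L$ commutes with $P$. For the second, put $E=\hat\Lambda-Y^T\hat LY$, so that $\|\hat L-L\|\le\varepsilon_\pm+\|E\|$.

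Let $S=Y^T\hat Y\succeq(\cos\vartheta)I$. Then

$$S\hat\Lambda=Y^T\hat L\hat Y=(Y^T\hat LY)S+R,\qquad R=Y^T\hat L(I-P)\hat Y,$$

and $\|R\|\le\varepsilon_\pm\sin\vartheta$. Adding the transpose gives $SE+ES=R+R^T$. Evaluate both sides, as quadratic forms, on a unit eigenvector of $E$ whose eigenvalue has largest magnitude. This gives $\|E\|\cos\vartheta\le\varepsilon_\pm\sin\vartheta$. □
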